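\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\range}{range}

\title{A short proof of the pseudospectral inclusion theorem\\ for the operator analogue of FEAST}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pseudospectral inclusion theorem of Horning and Townsend is proved by computing one residual. The theorem concerns a closed, densely defined operator on a Hilbert space and a finite-dimensional invariant subspace in the domain of its adjoint. If an orthonormal basis of that subspace is approximated within an explicit tolerance, then the $\epsilon$-pseudospectrum of the resulting Rayleigh--Ritz matrix lies in the $2\epsilon$-pseudospectrum of the operator. The proof given here needs no inversion formula, no Neumann series, and no preliminary theorem about exact bases. Under the same hypotheses it lowers the factor $2$ to $3/2$, which is optimal.
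\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the Rayleigh--Ritz approximation of an eigenvalue problem $\cL u=\lambda u$ by the $m\times m$ problem
\begin{equation}\label{eqn:ritz}
\hat Lx=\hat\lambda x,\qquad \hat L=\hat Q^*\cL\hat Q.
\end{equation}
The operator $\cL$ is closed and densely defined on a complex Hilbert space $\cH$, and the $m$ columns of $\hat Q$ belong to its domain $\cD(\cL)$. They approximate the columns of $Q$, which form an orthonormal basis of an invariant subspace $\cV\subset\cD(\cL)\cap\cD(\cL^*)$. The question is whether the eigenvalues of $\hat L$ can be much more sensitive than those of $\cL$, as measured by the $\epsilon$-pseudospectra $\lambda_\epsilon(\cdot)$.

Horning and Townsend~\cite{HT} answered this question when they extended Polizzi's FEAST eigensolver~\cite{Polizzi} from matrices to differential operators. Their main stability theorem~\cite[Theorem~5.2]{HT} states that
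\begin{equation}\label{eqn:HT conclusion}
\lambda_\epsilon(\hat Q^*\cL\hat Q)\subset\lambda_{2\epsilon}(\cL)
\end{equation}
whenever
\begin{equation}\label{eqn:HT hypothesis}
\norm{\hat Q-Q}\left(\norm{\cL^*Q}+\norm{\cL Q}+\norm{\cL(\hat Q-Q)}\right)<\frac{\epsilon}{2}.
\end{equation}
Theirs is the only published proof that we know. It first treats $\hat Q=Q$ in a separate theorem~\cite[Theorem~3.2]{HT}, following the matrix case in~\cite[Ch.~40]{TE}, by identifying the compressed resolvent of $\cL$ with the resolvent of $Q^*\cL Q$. It then relates the resolvents of $\hat L$ and $Q^*\cL Q$ through a formula for the inverse of a sum~\cite{HS} and a Neumann series. The separate theorem is applied twice, once to make the series converge and once to return to $\cL$.

We avoid these steps by exhibiting, for each $z\in\lambda_\epsilon(\hat L)$, a unit function with a small residual. The obvious candidates, the computed functions $\hat Qx$, do not work. To see why, take $\cH=L^2([-1,1])$ and the self-adjoint operator
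\begin{equation}\label{eqn:example}
\cL u=-\frac{d^2u}{dt^2}-\frac{\pi^2}{4}u,\qquad u(\pm1)=0.
\end{equation}
Its eigenvalues are $\lambda_n=(n^2-1)\pi^2/4$ for $n\geq1$, with orthonormal eigenfunctions $u_n(t)=\sin(n\pi(t+1)/2)$. Let $m=1$ and
\begin{equation}\label{eqn:example basis}
Q=u_1,\qquad \hat Q=u_1\cos\theta+u_n\sin\theta,\qquad n\geq2,\quad 0<\theta<\pi/2.
\end{equation}
If $\sin\theta=\lambda_n^{-3/4}$ and $n\to\infty$, then the left side of~\eqref{eqn:HT hypothesis}, which is $2\lambda_n\sin(\theta/2)\sin\theta$, tends to zero. Yet the residual norm $\norm{\cL\hat Q-\hat Q\hat L}=\lambda_n\sin\theta\cos\theta$ tends to infinity.

The remedy is to combine the computed coefficients with the exact basis:
\begin{itemize}[leftmargin=*,noitemsep]
\item[(1)] Take a unit vector $x$ on which $zI-\hat L$ is small.
\item[(2)] Evaluate the residual of $Qx$. It lies in $\cV$, so its norm can be read off from its $m$ coordinates.
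\end{itemize}
These two steps are the whole proof, and they give~\eqref{eqn:HT conclusion} with $3\epsilon/2$ in place of $2\epsilon$ (see Theorem~\ref{thm:main}).

The ideas involved are classical. The description of pseudospectra by residuals is in~\cite[Chs.~2 and~4]{TE}. It is also well known that the lower norm $\inf_{\norm{x}=1}\norm{Ax}$ cannot decrease under restriction to a subspace and changes by at most $\norm{B}$ when $B$ is added to $A$; see, for example,~\cite[(1.11)]{CCL}. Our calculation merges these two principles into one line and needs neither as a lemma. Jia and Stewart~\cite{JS} analyzed Ritz values by comparing the Ritz matrix with a nearby matrix that has the exact eigenvalues. Colbrook and Townsend~\cite[section~3.2]{CT} compared smallest singular values of exact and computed pencils to obtain pseudospectral inclusions for a contour method for nonlinear eigenvalue problems. The expansion of $\hat L$ that we use is the one in~\cite{HT}, with two terms combined. Our contribution is the direct proof and the optimal constant.

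Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} proves the inclusion theorem and shows that $3/2$ cannot be lowered. Section~\ref{sec:iteration}, which is not needed for that proof, applies the theorem to the FEAST iterates of a normal operator.

\section{Quasimatrices and pseudospectra}\label{sec:notation}
We use two notions, with the same conventions as~\cite{HT}. All norms are Hilbert space norms or the operator norms that they induce.
\begin{itemize}[leftmargin=*]
\item[(i)] \textbf{Quasimatrices.} A \textit{quasimatrix} is a linear map $A:\CC^m\to\cH$, and its columns are the images of the coordinate vectors. It is bounded, with $\norm{A^*}=\norm{A}$. If its columns lie in $\cD(\cL)$, then $\cL A$ is again a quasimatrix. If $Q^*Q=I$, then $Q$ preserves norms on $\CC^m$ and $Q^*$ preserves norms on $\range(Q)$.

\item[(ii)] \textbf{Pseudospectra.} For $\epsilon>0$, the \textit{$\epsilon$-pseudospectrum} of $\cL$ is
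\[
\lambda_\epsilon(\cL)=\lambda(\cL)\cup\{z\notin\lambda(\cL):\norm{(z\cI-\cL)^{-1}}>1/\epsilon\},
\]
where $\lambda(\cL)$ is the spectrum. These sets grow with $\epsilon$. For a square matrix $A$, the definition says that the smallest singular value of $zI-A$ is below $\epsilon$, i.e., $\norm{(zI-A)x}<\epsilon$ for some unit vector $x$.
\end{itemize}

\section{Pseudospectra of the Rayleigh--Ritz matrix}\label{sec:main}
We prove an inclusion that holds for every $\hat Q$ and every $\epsilon$, with the error in the basis entering additively. As in~\cite[Theorem~5.2]{HT}, the operator need not be normal and the columns of $\hat Q$ need not be orthonormal.

\subsection{A proof from one residual}

\begin{theorem}\label{thm:main}
Let $\cL$ be a closed, densely defined operator on a Hilbert space $\cH$. Suppose that the quasimatrix $Q:\CC^m\to\cD(\cL)\cap\cD(\cL^*)$ satisfies $Q^*Q=I$ and that $\cL$ maps $\range(Q)$ into itself. Then, for any quasimatrix $\hat Q:\CC^m\to\cD(\cL)$ and any $\epsilon>0$,
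\[
\lambda_\epsilon(\hat Q^*\cL\hat Q)\subset\lambda_{\epsilon+\delta}(\cL),\qquad
\delta=\norm{\hat Q-Q}\left(\norm{\cL^*Q}+\norm{\cL\hat Q}\right).
\]
In particular, \eqref{eqn:HT hypothesis} implies that $\lambda_\epsilon(\hat Q^*\cL\hat Q)\subset\lambda_{3\epsilon/2}(\cL)\subset\lambda_{2\epsilon}(\cL)$.
\end{theorem}

\begin{proof}
Put $E=\hat Q-Q$, so that $\hat L=\hat Q^*\cL\hat Q=Q^*\cL Q+(\cL^*Q)^*E+E^*\cL\hat Q$. Given $z\in\lambda_\epsilon(\hat L)$, choose a unit vector $x$ with $\norm{(zI-\hat L)x}<\epsilon$. The residual $r=(z\cI-\cL)Qx$ lies in $\range(Q)$, and hence
\begin{equation}\label{eqn:residual}
\norm{r}=\norm{Q^*r}=\norm{(zI-\hat L)x+(\cL^*Q)^*Ex+E^*\cL\hat Qx}<\epsilon+\delta.
\end{equation}
Either $z\in\lambda(\cL)$, or $(z\cI-\cL)^{-1}$ maps $r$ to the unit vector $Qx$ and so has norm greater than $1/(\epsilon+\delta)$. Thus $z\in\lambda_{\epsilon+\delta}(\cL)$. Finally, \eqref{eqn:HT hypothesis} gives $\delta<\epsilon/2$, because $\norm{\cL\hat Q}\leq\norm{\cL Q}+\norm{\cL E}$.
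\end{proof}

The condition $\range(Q)\subset\cD(\cL^*)$ serves only to write $Q^*\cL E$ as $(\cL^*Q)^*E$. Without it, the same calculation gives the inclusion with $\delta=\norm{\hat L-Q^*\cL Q}$. The result for exact bases~\cite[Theorem~3.2]{HT} is then the special case $\hat Q=Q$.

\subsection{Optimality of the factor $3/2$}
Under~\eqref{eqn:HT hypothesis}, the factor $3/2$ cannot be replaced by any $c\in(0,3/2)$, even for a self-adjoint differential operator and $\hat Q^*\hat Q=I$. Take~\eqref{eqn:example} and~\eqref{eqn:example basis} with $n=2$, and put $\tau=\cos(\theta/2)<1$. Since $\cL Q=\cL^*Q=0$, the left side of~\eqref{eqn:HT hypothesis} equals $\delta$, and
\[
\delta=2\lambda_2\sin(\theta/2)\sin\theta,\qquad \hat L=\lambda_2\sin^2\theta=\tau\delta.
\]
Set $\epsilon=2\delta/\tau$, so that~\eqref{eqn:HT hypothesis} holds. The point
\[
z=\hat L+\tau\epsilon=(\tau+\tau^2/2)\,\epsilon
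\]
belongs to $\lambda_\epsilon(\hat L)$, which is the open disk of radius $\epsilon$ about $\hat L$. As $\theta\to0$, we have $z\to0$ and $z/\epsilon\to3/2$. For small $\theta$, the point of $\lambda(\cL)$ nearest to $z$ is therefore $\lambda_1=0$, and self-adjointness gives $\norm{(z\cI-\cL)^{-1}}=1/z<1/(c\epsilon)$. Hence $z\notin\lambda_{c\epsilon}(\cL)$.

\section{Stability of the FEAST iteration for normal operators}\label{sec:iteration}
To apply Theorem~\ref{thm:main} to a sequence of bases $\hat Q_k$, one has to control $\norm{\cL\hat Q_k}$. For normal operators this is the role of~\cite[Lemma~5.3]{HT}, which also has a short proof. As in~\cite{HT}, we assume exact arithmetic and exact solution of the shifted equations.

\subsection{A uniform bound on the iterates}\label{subsec:setting}
Let $\cL$ be normal. FEAST repeatedly applies $\cB=s(\cL)$, where $s(z)=\sum_{j=1}^\ell w_j/(z_j-z)$ is a rational filter with nodes $z_j\notin\lambda(\cL)$. We assume that $\cB$ has a \textit{dominant eigenspace} $\cV$ of dimension $m$. This means that, for some $0\leq\rho<\mu$, each point of $\lambda(\cL)$ satisfies either $|s|\geq\mu$ or $|s|\leq\rho$, and that the spectral projector $\cP$ of $\cL$ for the first set has the $m$-dimensional range $\cV$. We use the following consequences of the spectral theorem~\cite[Ch.~13]{Rudin}:
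\begin{itemize}[leftmargin=*,noitemsep]
\item[(i)] The projector $\cP$ is orthogonal and commutes with $\cB$. Both $\cP$ and $\cB$ map $\cD(\cL)$ into itself and commute with $\cL$ there.
\item[(ii)] We have $\norm{\cB f}\geq\mu\norm{f}$ on $\cV$ and $\norm{\cB f}\leq\rho\norm{f}$ on $\cV^\perp$.
\item[(iii)] We have $\cD(\cL^*)=\cD(\cL)$, and $\norm{\cL^*f}=\norm{\cL f}$ on this domain.
\end{itemize}
The iteration starts from a quasimatrix $F:\CC^m\to\cD(\cL)$ for which the smallest singular value $\sigma$ of $\cP F$ is positive. In particular, $\cV=\range(\cP F)\subset\cD(\cL)$, and $\cV$ is invariant under $\cL$. Since
\begin{equation}\label{eqn:lower}
\norm{\cB^kFx}\geq\norm{\cB^k\cP Fx}\geq\mu^k\sigma\norm{x},\qquad x\in\CC^m,
\end{equation}
the range of $\cB^kF$ has dimension $m$. Let $\hat Q_k$ be any orthonormal basis of that range.

The next lemma is the usual estimate for subspace iteration~\cite[Ch.~5]{Saad}, applied to both $F$ and $\cL F$. For self-adjoint operators, convergence of filtered iteration in stronger norms, including the graph norm, was established by Gopalakrishnan, Grubi\v{s}i\'c, and Ovall~\cite{GGO}.

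\begin{lemma}\label{lem:iterates}
Let $\cL$ be normal, let $\cB=s(\cL)$ have an $m$-dimensional dominant eigenspace, and let $F:\CC^m\to\cD(\cL)$ satisfy $\sigma>0$, as above. With $\gamma=\rho/\mu<1$, we have
\[
\norm{(\cI-\cP)\hat Q_k}\leq\gamma^k\frac{\norm{F}}{\sigma},\qquad
\norm{\cL\hat Q_k}\leq(1+\gamma^k)\frac{\norm{\cL F}}{\sigma},\qquad k\geq1.
\]
\end{lemma}

\begin{proof}
A unit vector in $\range(\hat Q_k)$ has the form $f=\cB^kFx$, where $\norm{x}\leq1/(\mu^k\sigma)$ by~\eqref{eqn:lower}. From (i) and (ii),
\begin{align*}
\norm{(\cI-\cP)f}&=\norm{\cB^k(\cI-\cP)Fx}\leq\gamma^k\norm{F}/\sigma,\\
\norm{\cL(\cI-\cP)f}&=\norm{\cB^k(\cI-\cP)\cL Fx}\leq\gamma^k\norm{\cL F}/\sigma.
\end{align*}
The first line is the first claim. Next, every $v\in\cV$ equals $\cP Fy$ for some $y$ with $\norm{y}\leq\norm{v}/\sigma$, so
\begin{equation}\label{eqn:on V}
\norm{\cL v}=\norm{\cP\cL Fy}\leq\norm{\cL F}\norm{v}/\sigma.
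\end{equation}
Taking $v=\cP f$ and adding the bound on $\norm{\cL(\cI-\cP)f}$ gives the second claim.
\end{proof}

Lemma~\ref{lem:iterates} implies the bound $\norm{\cL\hat Q_k}\leq2\max\{1/\sigma,1/\sigma'\}\norm{\cL F}$ of~\cite[Lemma~5.3]{HT}, where $\sigma'$ is the smallest singular value of $(\cI-\cP)F$, and it does not require $\sigma'>0$.\footnote{The proof in the arXiv version of~\cite{HT} treats $\range((\cI-\cP)F)$ as invariant under $\cB$, which can fail. For~\eqref{eqn:example} with $s(z)=1/(1+z)$, $\cV={\rm span}\{u_1\}$, and $F=u_1+u_2+u_3$, the function $u_2+u_3$ is not an eigenfunction of $\cB$. Lemma~\ref{lem:iterates} shows that the bound stated there is nevertheless correct.}

\subsection{An inclusion at every iteration}
It remains to choose an exact basis that is aligned with $\hat Q_k$.

\begin{corollary}\label{cor:iterates}
Under the assumptions of Lemma~\ref{lem:iterates}, for all $k\geq1$ and $\epsilon>0$,
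\[
\lambda_\epsilon(\hat Q_k^*\cL\hat Q_k)\subset\lambda_{\epsilon+\delta_k}(\cL),\qquad
\delta_k=6\gamma^k\frac{\norm{F}\norm{\cL F}}{\sigma^2}.
\]
\end{corollary}

\begin{proof}
Let $U$ be an orthonormal basis of $\cV$, and take a polar decomposition $U^*\hat Q_k=WC$, with $W$ unitary and $C$ positive semidefinite. Then $Q=UW$ is an orthonormal basis of $\cV$, and $\hat Q_k=QC+S$ with $S=(\cI-\cP)\hat Q_k$. Since $C^2+S^*S=I$, the eigenvalues of $C$ lie in $[0,1]$ and
\[
\norm{I-C}\leq\norm{I-C^2}=\norm{S}^2\leq\norm{S}.
\]
Lemma~\ref{lem:iterates} now gives $\norm{\hat Q_k-Q}\leq2\norm{S}\leq2\gamma^k\norm{F}/\sigma$ and $\norm{\cL\hat Q_k}\leq2\norm{\cL F}/\sigma$. By (iii) and~\eqref{eqn:on V}, we have $\cV\subset\cD(\cL^*)$ and $\norm{\cL^*Q}\leq\norm{\cL F}/\sigma$. Theorem~\ref{thm:main} therefore applies with $\delta\leq\delta_k$.
\end{proof}

\section*{Conclusions}
The inclusion theorem of Horning and Townsend follows, under its original hypotheses, from the single estimate~\eqref{eqn:residual}. Measuring the residual in the exact invariant subspace removes the need to compare resolvents and gives the optimal factor $3/2$. For a normal operator, under the assumptions of section~\ref{subsec:setting}, the amount by which $\epsilon$ must be enlarged decays geometrically along the exact FEAST iteration. Theorem~\ref{thm:main} applies to any computed basis in $\cD(\cL)$, but we have not estimated $\delta$ in the presence of rounding errors or inexact solves.

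\end{document}
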